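# Link Counts Suffice: The Limits of Traffic and Anomaly Tomography under Changing Routes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under fixed routing, link counts cannot determine low-rank origin-destination traffic, so exact recovery has relied on flow-level measurements. This paper determines when changes of routing make those measurements unnecessary. Consider a network with $N$ nodes and $L$ links, generic nominal traffic of rank $r$, and $k$ anomalies at unknown random locations in every time slot. Some schedule of shortest-path routings identifies the nominal traffic from link counts alone, with probability tending to one, *if and only if* the network is 2-connected and $r+k\le L-1$. For networks of at most logarithmic average degree, a polynomial number of slots suffices throughout this region. For $r\le L/2$ and $k\le (N-1)/8$, it takes $2N$ weight settings and $O(N(r+\log N))$ slots. This is order-optimal when the average degree is bounded and $r\ge\log N$. The proof rests on a threshold theorem for arbitrary routing matrices, flow samples and anomaly supports, which is sharp once $r\gg\log N$. A polynomial-time estimator is also given for every 2-connected network. Under an incoherence condition on the traffic alone, it tolerates rank nearly linear in $N$ and $\Theta(N)$ anomalies per slot.

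**Index Terms**—Network tomography, low rank, sparsity, identifiability, shortest-path routing.

## I. Introduction

Network operators need to know the volume of every origin-destination (OD) flow at every time, and how much of it is anomalous. Link counts are cheap, but a backbone with $N$ nodes has about $N^2$ flows and typically only $O(N)$ links. Flow counts supply the missing information at a much higher cost. Classical tomography closes the gap with a statistical model [2]. More recent work uses the low rank of nominal traffic [3] and the sparsity of anomalies [4].

Mardani and Giannakis [1] showed that these two properties cannot identify nominal traffic from link counts when the routing matrix is fixed and has a nullspace. They therefore added flow counts and gave sufficient conditions for a convex program to succeed. They left open which networks meet those conditions and how few flow counts are needed. They also suggested that routing variability should help, and deferred its analysis.

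Routing changes were used earlier by Nucci *et al.* [5] and Soule *et al.* [6], who alter link weights until a stacked linear system has full rank. Their method estimates a stationary or cyclostationary mean, which is shared by the different routings. In the model of [1], each routing sees new traffic and new anomalies, and full rank of the stacked matrix is not enough. The general theory of low-rank recovery does not settle the question either. The closest results concern sampled entries [7]–[9] or independent Gaussian sketches of the columns [10].

The present work makes three contributions.

1. For arbitrary routing, sampling and anomaly supports, identifiability is governed by one quantity, the least number of useful equations per unknown spatial dimension. The threshold for this quantity is $r$, up to $O(\sqrt{r\log N}+\log N)$ (Theorem 1).
2. The networks, ranks and anomaly levels for which shortest-path routing permits tomography without flow counts are characterized exactly, with upper and lower bounds on the time horizon (Theorem 2). This is the main result.
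3. On every 2-connected network, a suitable schedule reduces the problem to ordinary robust principal component analysis followed by linear equations (Theorem 3).

Several tools are borrowed. Passing from local to global uniqueness through equilibrium stresses is Connelly's idea [11], brought to matrix completion in [12], [9]. Dimension inequalities over all subspaces also govern local properties of random codes [13]. Intersecting the preimages of projected subspaces appears in [7] for coordinate projections, and generic intersections of this kind are the subject of Lovász's theory of flats; see [14]. Ascending and descending routes along an $st$-numbering are due to Itai and Rodeh [16].

Section II sets up the model, and Section III derives necessary conditions. Section IV states the reconstruction guarantees. Algorithms and practical issues follow in Sections V and VI, and Section VII concludes. The longer proofs are in the Appendix.

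*Notation:* The $f$-th canonical vector is $\mathbf e_f$, and $\mathcal E_S:=\operatorname{span}\{\mathbf e_f:f\in S\}$. The number of nonzero entries of $\mathbf A$ is $\|\mathbf A\|_0$. Logarithms are natural, $[x]_+:=\max\{x,0\}$, and "a.e." refers to Lebesgue measure.

## II. Preliminaries and Problem Statement

Let $G$ be a connected simple graph on $N\ge3$ nodes. Each edge provides two opposite links, giving $L$ links in all. There is one flow for each of the $F=N(N-1)$ ordered pairs of nodes. The $L$ flows between adjacent nodes are called *one-hop* flows.

A *shortest-path routing* is the matrix $\mathbf R\in\{0,1\}^{L\times F}$ induced by positive link weights with unique shortest paths. Opposite links may have different weights. The routing is *direct* if every one-hop flow uses its own link. The one-hop columns then form $\mathbf I_L$, so $\mathbf R$ has rank $L$.

In slot $t=1,\dots,T$, the traffic is $\mathbf x_t+\mathbf a_t$, the sum of a nominal and an anomalous part. These vectors are the columns of $\mathbf X_0$ and $\mathbf A_0$. One observes
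$$\mathbf M_t(\mathbf x_t+\mathbf a_t),\qquad t=1,\dots,T,$$
where the known matrix $\mathbf M_t$ stacks the routing matrix $\mathbf R_t$ and the rows $\mathbf e_f^\top$ of any sampled flows. The support $S_t$ of $\mathbf a_t$ is unknown. Throughout, $1\le r<F$ and $T\ge r$, and the traffic is generic in the following sense.

**(a1)** $\mathbf X_0=\mathbf U\mathbf Q$, with $\mathbf U\in\mathbb R^{F\times r}$ and $\mathbf Q=[\mathbf q_1,\dots,\mathbf q_T]\in\mathbb R^{r\times T}$. The matrix $\mathbf U$ is independent of $\{(\mathbf M_t,S_t)\}$. Given $\{(\mathbf M_t,S_t)\}$, the factors and the anomaly amplitudes have a joint density.

The density is arbitrary, so traffic may be positive and nonstationary. Let $\mathcal U$ be the range of $\mathbf U$. Almost surely, $\mathcal U$ meets any prescribed subspace of codimension at least $r$ only in $\mathbf 0$, and it spans $\mathbb R^F$ together with any prescribed subspace of codimension at most $r$. These facts are used without further comment.

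Theorems 2 and 3 place the anomalies at random.

**(a2)** $\mathbf a_t=\sum_{i=1}^k\alpha_{t,i}\mathbf e_{f_{t,i}}$. The flows $f_{t,i}$ are i.i.d. uniform and independent of $(\mathbf U,\mathbf Q,\{\alpha_{t,i}\})$, which has a joint density.

## III. Identifiability of the Traffic Maps

Consider the estimator that explains the data with the fewest anomalies:
$$\text{(P1)}\quad\min_{\hat{\mathbf X},\hat{\mathbf A}}\|\hat{\mathbf A}\|_0\quad\text{s. to}\quad \operatorname{rank}\hat{\mathbf X}\le r,\quad \mathbf M_t(\hat{\mathbf x}_t+\hat{\mathbf a}_t)=\mathbf M_t(\mathbf x_t+\mathbf a_t)\ \ \forall t.$$
Call $\mathbf X_0$ *identifiable* if every minimizer has $\hat{\mathbf X}=\mathbf X_0$. In that case each $\mathbf M_t\mathbf a_t$ is recovered too. Otherwise, a different nominal map fits the data with no larger rank and no more anomalies.

Slot $t$ cannot detect a change of $\mathbf x_t$ within its *blind subspace*
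$$\mathcal K_t:=\ker\mathbf M_t+\mathcal E_{S_t}.$$
Put $k_t:=\dim\mathbf M_t\mathcal E_{S_t}$. For subspaces $\mathcal H\supseteq\mathcal U$ and $\mathcal K$, define
$$\delta(\mathcal H;\mathcal K):=\dim\mathcal H-\dim\big(\mathcal H\cap(\mathcal U+\mathcal K)\big).$$
Thus $\delta(\mathcal H;\mathcal K_t)$ counts the equations on $\mathcal H$ that remain in slot $t$ after $\mathbf q_t$ and the anomaly amplitudes are eliminated.

**Lemma 1.** *Under (a1), almost surely, identifiability requires both of the following.*

*(c1) For every $t$, $\operatorname{codim}\mathcal K_t\ge r$, with strict inequality if $k_t\ge1$.*

*(c2) For every $\mathcal H\supsetneq\mathcal U$, $\ \sum_t\delta(\mathcal H;\mathcal K_t)\ge r\dim(\mathcal H/\mathcal U)$.*

*Proof.* The amplitudes are generic, so fitting the data with $\hat{\mathbf X}=\mathbf X_0$ takes exactly $\sum_tk_t$ anomalies. It suffices to find another feasible $\hat{\mathbf X}$ that takes no more. Any $\hat{\mathbf X}\ne\mathbf X_0$ of rank at most $r$ with $\hat{\mathbf x}_t-\mathbf x_t\in\mathcal K_t$ for all $t$ qualifies.

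If $\operatorname{codim}\mathcal K_t<r$, add a nonzero vector of $\mathcal U\cap\mathcal K_t$ to $\mathbf x_t$.

If $\operatorname{codim}\mathcal K_t=r$ and $k_t\ge1$, then $\operatorname{rank}\mathbf M_t=r+k_t$. Choose $k_t$ independent columns of $\mathbf M_t$ whose span differs from $\mathbf M_t\mathcal E_{S_t}$. This span complements $\mathbf M_t\mathcal U$ in the range of $\mathbf M_t$, and almost surely it misses $\mathbf M_t\mathbf a_t$. Hence $\mathbf M_t\mathbf a_t=\mathbf M_t(\mathbf u+\hat{\mathbf a}_t)$ with $\mathbf 0\ne\mathbf u\in\mathcal U$ and $\|\hat{\mathbf a}_t\|_0\le k_t$. Add $\mathbf u$ to $\mathbf x_t$.

Suppose (c2) fails for $\mathcal H$. Let $\dot{\mathbf U}$ have its $r$ columns in a fixed complement of $\mathcal U$ in $\mathcal H$. The conditions $\dot{\mathbf U}\mathbf q_t\in\mathcal U+\mathcal K_t$ are $\sum_t\delta(\mathcal H;\mathcal K_t)$ linear equations in $r\dim(\mathcal H/\mathcal U)$ unknowns, so they have a nonzero solution. For a suitable $\dot{\mathbf Q}$, the pair $(\dot{\mathbf U},\dot{\mathbf Q})$ then lies in the kernel of the differential of
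$$(\mathbf U,\mathbf Q)\mapsto(\mathbf U\mathbf q_t\bmod\mathcal K_t)_t.$$
This polynomial map has locally constant rank at a.e. point, so the pair is tangent to a curve in its fiber. The product $\mathbf U\mathbf Q$ changes along that curve, because $\operatorname{rank}\mathbf Q=r$ gives $\dot{\mathbf U}\mathbf Q+\mathbf U\dot{\mathbf Q}\neq\mathbf 0$. ∎

## IV. Reconstruction Guarantees

### A. A Threshold for Arbitrary Routing

The necessary conditions turn out to be nearly sufficient. Let the pairs $(\mathbf M_t,S_t)$ be independent across slots, each taking finitely many values. They need not be identically distributed, and they may be deterministic. Define the *strength* of the measurements as
$$\sigma:=\min_{\mathcal H\supsetneq\mathcal U}\frac{\sum_t\mathbb E\,\delta(\mathcal H;\mathcal K_t)}{\dim(\mathcal H/\mathcal U)},$$
where $\mathcal U$ is held fixed in the expectation.

**Theorem 1.** *Assume (a1). For a.e. $\mathbf U$, the conditional probability $P$ that $\mathbf X_0$ is identifiable satisfies $P\le\Pr[\text{(c1)}]$ and*
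$$P\ge\Pr[\text{(c1)}]-F^2e^{-(\sigma-r)^2/(2\sigma)}\quad\text{if }\sigma>r,$$
$$P\le e^{-(r-\sigma)^2/(2r)}\quad\text{if }\sigma<r.$$

The proof is in Appendix A. No incoherence is assumed, and deterministic supports may be arbitrarily bursty. The fixed-routing model of [1] is a special case.

For $0<\epsilon<1$, put $\lambda:=\log(F^2/\epsilon)$. If (c1) always holds, then $P\ge1-\epsilon$ as soon as $\sigma\ge r+\sqrt{2r\lambda}+2\lambda$. A simpler sufficient condition is
$$\sigma\ge2(r+\lambda),\tag{1}$$
which gives $(\sigma-r)^2\ge(\sigma+2\lambda)^2/4\ge2\sigma\lambda$.

### B. Rerouting One Flow at a Time

Strength must now be obtained from routings that link weights can realize.

**Lemma 2.** *Let $G$ be 2-connected, and let node $d$ have $n_d$ non-neighbors. There are an ordering $v_1,\dots,v_{n_d}$ of them and direct shortest-path routings $\mathbf R_{d,0},\dots,\mathbf R_{d,n_d}$ with the following properties.*

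*(p1) $\mathbf R_{d,i}-\mathbf R_{d,i-1}=\mathbf b_i\mathbf e_{(v_i,d)}^\top$, where $\mathbf b_1,\dots,\mathbf b_{n_d}$ are linearly independent.*

*(p2) Links entering $d$ carry only flows destined to $d$. For any $\mathbf z\in\mathbb R^F$, the entries of $\mathbf R_{d,0}\mathbf z,\dots,\mathbf R_{d,n_d}\mathbf z$ on those links determine $\mathbf z$ on all flows destined to $d$.*

*(p3) The weights are at most $2N^2$. Each link is shorter, by at least $1/(8N)$, than every other path with the same endpoints.*

*Proof.* A 2-connected graph has an $st$-numbering for each of its edges [15]. For an edge at $d$, this is a bijection $\varphi$ from the nodes to $\{1,\dots,N\}$ such that $\varphi(d)=N$, the node numbered 1 is adjacent to $d$, and every other node has both a lower and a higher neighbor. Order the non-neighbors of $d$ by increasing $\varphi$.

For $\tau\in\{\frac12,\frac32,\dots,N-\frac12\}$ and nodes $u,v\ne d$, give the existing links the base weights
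$$w(u,v)=|\varphi(u)-\varphi(v)|,\qquad w(d,u)=N^2,\qquad w(u,d)=2N-|\varphi(u)-\tau|.$$
Add $(1+2^{-\ell})/(4N)$ to link $\ell=1,\dots,L$. Base weights are multiples of $1/2$, and the additions total less than $1/4$ on a simple path. Paths are therefore ordered by base weight, then by hop count, and then by a strict rule that does not depend on $\tau$.

Since $G-d$ is connected, any two of its nodes are joined in it at base cost below $N^2$. Thus no flow passes through $d$, and only flows destined to $d$ depend on $\tau$.

By the triangle inequality, a path from $v$ to $d$ has base cost at least $2N-|\varphi(v)-\tau|$. Equality holds exactly when, before its last link, the path is increasing in $\varphi$ if $\varphi(v)>\tau$, and decreasing if $\varphi(v)<\tau$. In particular, every link entering $d$ has minimum base cost between its endpoints. So does every link leaving $d$, and by the triangle inequality so does every other link. Any competing path has at least two hops, which gives directness and (p3).

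From a non-neighbor of $d$, one can keep ascending until a neighbor of $d$ is reached, and likewise keep descending. Hence flow $(v_i,d)$ uses one fixed ascending route when $\tau<\varphi(v_i)$ and one fixed descending route otherwise. Take $\tau=\frac12$ for $\mathbf R_{d,0}$ and $\tau=\varphi(v_i)+\frac12$ for $\mathbf R_{d,i}$. Then $\mathbf b_i$ is the descending route of $v_i$ minus its ascending route.

The first descending link out of $v_i$ occurs in $\mathbf b_i$ and in no $\mathbf b_j$ with $j<i$. This proves (p1). The two routes of $v_i$ enter $d$ on different links, so successive differences on the links entering $d$ reveal each $z_{(v_i,d)}$. Subtracting these contributions leaves the one-hop flows into $d$, which proves (p2). ∎

### C. Main Result

A *schedule* is a sequence of shortest-path routings fixed in advance.

**Theorem 2.** *Assume (a1) and (a2), and suppose that only link counts are observed.*

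*(i) If $G$ has a cut vertex, or if $r+k\ge L$, then under every schedule the probability that $\mathbf X_0$ is identifiable tends to zero as $T\to\infty$.*

*In the remaining parts, let $G$ be 2-connected and $r+k\le L-1$.*

*(ii) Some periodic schedule makes $\mathbf X_0$ identifiable with probability at least $1-\epsilon$, with*
$$T=O\big(e^{2k/N}(r+\lambda)N^3L\log N\big).$$

*(iii) There is a family of $J\le2N+\frac{F-L}{L-r}$ routings, with $J\le2N$ when $r\le L/2$, that has the following properties.*

- *If $k=0$, using each routing for $r$ slots makes $\mathbf X_0$ identifiable almost surely.*
- *If $k\le(N-1)/8$ and $r+2k\le L$, using each for $\lceil5(r+\lambda)\rceil$ slots makes $\mathbf X_0$ identifiable with probability at least $1-\epsilon$.*

*(iv) Under every schedule, identifiability with positive probability requires*
$$T\ge r\,\frac{F-r}{L-r}=r\Big(1+\frac{F-L}{L-r}\Big).$$

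The proof is in Appendix B. Parts (i) and (ii) give the exact region in which link counts suffice. Since $k<L$, the horizon in (ii) is polynomial throughout this region whenever the average degree $L/N$ is $O(\log N)$.

**Remark 1 (Optimality of the horizon).** Since $(F-r)/(L-r)\ge F/L$, one has $J\le(1+3L/N)(F-r)/(L-r)$. For bounded average degree, (iii) therefore matches (iv) up to a constant when $k=0$ or $r=\Omega(\lambda)$.

A term of order $N$ in $J$ can be necessary even for dense networks. Join two cliques of $N/2$ nodes by two disjoint edges, and let $S$ be the $N^2/4$ flows from the first clique to the second. Splitting their routes at the joining links shows that $\dim\mathbf R\mathcal E_S\le2N$ for every shortest-path routing. Condition (c2) with $\mathcal H=\mathcal U+\mathcal E_S$ then forces $T\ge rN/8$.

**Remark 2 (The exponential factor).** A factor $e^{\Omega(k/N)}$ in (ii) cannot be avoided in general. Suppose the endpoints of flow $f$ are at least $n-1$ hops apart. In slot $t$, pick $n$ nodes on its route, including both ends. Join two of them when the forward flow between them is anomalous. Forward flows follow segments of the route, so $\mathbf e_f\in\mathcal K_t$ whenever this graph is connected. A union bound over cuts shows that it is disconnected with probability at most
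$$\min\Big\{1,\sum_{j\ge1}\big(ne^{-kn/(2F)}\big)^j\Big\}\le2ne^{-kn/(2F)}.$$
By (c2), identifiability requires $\mathbf e_f\notin\mathcal K_t$ for some $t$.

Now take a clique on $N/2$ nodes, two of which are also joined by a path through all the remaining nodes. Here $L=\Theta(N^2)$ and one can take $n\ge N/4$. Success with probability $1/2$ then requires $T\ge e^{k/(8N)}/(4N)$.

## V. Polynomial-Time Algorithms

### A. Anomaly-Free Traffic

For $k=0$, let $\mathbf Y_j$ collect the $r$ link-count vectors observed under the $j$-th routing of Theorem 2(iii). Appendix B shows that, almost surely,
$$\mathcal U=\{\mathbf h:\ \mathbf R_j\mathbf h\in\operatorname{range}\mathbf Y_j,\ j=1,\dots,J\}.\tag{2}$$
Each $\mathbf x_t$ is then the only vector of $\mathcal U$ with the observed link counts. Linear algebra thus attains the largest possible rank, $L-1$.

### B. Anomalies in Every Slot

Subtracting the outgoing from the incoming link counts at each node yields $\mathbf D(\mathbf x_t+\mathbf a_t)$, where $\mathbf D\in\mathbb R^{N\times F}$ has column $\mathbf e_d-\mathbf e_v$ for flow $(v,d)$. The matrix $\mathbf D$ does not depend on the routing, and each anomaly affects only two of these $N$ imbalances, however long its route. This leads to the following procedure.

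**Algorithm 1.** Use each routing $\mathbf R_{d,i}$ of Lemma 2 for $m=\max\{2r,\lceil96\log N\rceil\}$ slots, so that $T=(F-L+N)m$.

- **[S1]** Minimize $\|\mathbf B\|_*+T^{-1/2}\|\mathbf C\|_1$ subject to $\mathbf B+\mathbf C=\mathbf D(\mathbf X_0+\mathbf A_0)$, where the norms are the nuclear norm and the entrywise $\ell_1$-norm. Let the rows of $\hat{\mathbf Q}$ be a basis of the row space of $\mathbf B$.
- **[S2]** For each $(d,i)$, keep the slots that use $\mathbf R_{d,i}$ and have $c_{d,t}=0$. On those slots, regress the counts of the links entering $d$ on $\hat{\mathbf q}_t$.
- **[S3]** Recover $\hat{\mathbf U}$ from the regression coefficients by (p2), and return $\hat{\mathbf U}\hat{\mathbf Q}$.

As in [17], a rank-$r$ matrix of size $N\times T$ with compact SVD $\mathbf P\boldsymbol\Sigma\mathbf V^\top$ is *$\mu$-incoherent* if
$$\max_i\|\mathbf P^\top\mathbf e_i\|^2\le\frac{\mu r}N,\qquad\max_t\|\mathbf V^\top\mathbf e_t\|^2\le\frac{\mu r}T,\qquad\max_{i,t}(\mathbf P\mathbf V^\top)_{i,t}^2\le\frac{\mu r}{NT}.$$

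**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $G$ be 2-connected, and assume (a1) and (a2) with $k\le c_0N$. For a.e. choice of factors and amplitudes such that $\mathbf D\mathbf X_0$ has rank $r$ and is $\mu$-incoherent with $\mu r\le c_0N/\log^2N$, Algorithm 1 returns $\mathbf X_0$ with probability $1-O(N^{-10})$.*

The proof is in Appendix C. The incoherence hypothesis does not involve the topology or the routes. For the Gaussian factors simulated in [1], the identity $\mathbf D\mathbf D^\top=2(N\mathbf I-\mathbf 1\mathbf 1^\top)$ makes the singular frames uniformly distributed in $\mathbf 1^\perp$ and $\mathbb R^T$. Concentration on the sphere gives $\mu r=O((r+\log N)\log N)$ with high probability, so ranks of order $N/\log^3N$ are covered.

## VI. Practical Considerations

### A. Unplanned Routing Changes

The routing changes need not be designed. Suppose the weight vectors are i.i.d. across slots and independent of the traffic, with a density that is positive on the positive orthant. If $G$ is 2-connected and $r+k\le N-1$, then $\mathbf X_0$ is identifiable with probability tending to one.

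Indeed, every routing in Theorem 2(ii) occurs with positive probability, so the proof of that part shows that $\sigma$ grows linearly in $T$. In any shortest-path routing, at least $N$ links are used, and each used link carries its own one-hop flow. Thus $\operatorname{rank}\mathbf R_t\ge N$, condition (c1) holds, and Theorem 1 applies.

### B. Networks with Cut Vertices

**Proposition 1.** *Let $k=0$ and $r\le L-1$. Let $\nu$ be the number of flows whose endpoints are separated by a cut vertex. The least number of flow counts that makes $\mathbf X_0$ almost surely identifiable, over all schedules, is exactly $r\nu$.*

*Proof.* A separated flow is routed as the concatenation of its segments in the blocks of $G$. Hence every routing factors as $\tilde{\mathbf R}\boldsymbol\Gamma$. Here $\tilde{\mathbf R}$ routes the $F-\nu$ flows within blocks, and the fixed surjection $\boldsymbol\Gamma$ adds each separated flow to its segments.

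Adding vectors of $\ker\boldsymbol\Gamma$ to the columns of $\mathbf U$ gives an $r\nu$-dimensional affine family of traffic maps with equal link counts. So $r\nu$ flow counts are necessary.

Conversely, apply Lemma 2 within each block of at least three nodes, keeping generic weights in $(1,2)$ on the other links. If there is no such block, use a single routing. The resulting matrices $\tilde{\mathbf R}$ are direct and satisfy (p1), so the proof of Lemma 4 in Appendix B applies to them. Formula (2) then recovers $\boldsymbol\Gamma\mathbf X_0$, and hence the row space of $\mathbf X_0$. Now $r$ samples of each separated flow determine its row, and subtraction gives the other rows. ∎

### C. Locating the Anomalies

When $\mathbf X_0$ is identifiable, (P1) returns the sparsest solutions of $\mathbf R_t\hat{\mathbf a}_t=\mathbf R_t\mathbf a_t$. The anomaly map is therefore the one that would be obtained if the nominal traffic were known in advance. Some ambiguity is unavoidable, since equal anomalies on two consecutive segments of a route look like one anomaly on their concatenation.

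The solution is $\mathbf a_t$ itself, almost surely, when the anomalous flows of slot $t$ have pairwise disjoint endpoints. Under (a2), this event has probability at least $1-2k^2/N$. To see the claim, note that applying the imbalance map shows their routing columns to be independent and to span no other column. With generic amplitudes, any equally sparse solution would have to use columns with that same span.

## VII. Conclusions and Future Work

Changes of shortest-path routing remove the need for flow counts exactly when the network is 2-connected and the rank plus the number of anomalies per slot is below the number of links. On sparse networks the required horizon is polynomial throughout this region, and it is order-optimal when the rank and the anomaly level are moderate fractions of their limits.

The results concern noiseless data, and the schedules were not designed to limit congestion. Polynomial-time recovery is proved up to the limit only without anomalies. With anomalies it is proved in the smaller range of Theorem 3. Closing this computational gap and bounding the sensitivity to noise remain open.

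## Appendix

### A. Proof of Theorem 1

#### 1) A Poisson comparison

**Lemma 3.** *Let $\mathcal N_1,\dots,\mathcal N_T$ be independent random subspaces of an $n$-dimensional real space $\mathcal V$, each taking finitely many values. Put $\delta_t(\mathcal H):=\dim\mathcal H-\dim(\mathcal H\cap\mathcal N_t)$, and suppose that $\sum_t\mathbb E\delta_t(\mathcal H)\ge\sigma\dim\mathcal H$ for all $\mathcal H\subseteq\mathcal V$. Let $\mathbf g_t\in\mathbb R^j$ be standard Gaussian vectors, independent of each other and of the subspaces. Then, with $Z$ Poisson of mean $\sigma$,*
$$\mathbb E\dim\{\Phi\in\operatorname{Hom}(\mathbb R^j,\mathcal V):\Phi\mathbf g_t\in\mathcal N_t\ \forall t\}\le n\,\mathbb E[j-Z]_+.$$

*Proof.* Keep each constraint independently with probability $p$. Let $\mathcal C$ be the resulting solution space, and let $\mathcal C^{-t}$ be the solution space when constraint $t$ is omitted. The function $c_j(p):=\mathbb E\dim\mathcal C$ is a polynomial in $p$, with $c_j(0)=nj$ and $c_0\equiv0$.

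Write $\mathcal C\mathbf g:=\{\Phi\mathbf g:\Phi\in\mathcal C\}$. Imposing constraint $t$ on $\mathcal C^{-t}$ lowers its dimension by $\delta_t(\mathcal C^{-t}\mathbf g_t)$. Differentiating in each retention probability separately, as in Russo's formula [18], gives
$$-c_j'(p)=\sum_t\mathbb E\,\delta_t(\mathcal C^{-t}\mathbf g_t).$$
The space $\mathcal C^{-t}$ is independent of $(\mathcal N_t,\mathbf g_t)$. That pair can therefore be replaced by a copy $(\tilde{\mathcal N}_t,\mathbf g)$ independent of all the constraints, with corresponding function $\tilde\delta_t$. Since $\mathcal C\subseteq\mathcal C^{-t}$ and $\tilde\delta_t$ is monotone,
$$-c_j'(p)\ge\sum_t\mathbb E\,\tilde\delta_t(\mathcal C\mathbf g)\ge\sigma\,\mathbb E\dim\mathcal C\mathbf g.$$

Next, $\dim\mathcal C\mathbf g=\dim\mathcal C-\dim\{\Phi\in\mathcal C:\Phi\mathbf g=\mathbf 0\}$. The last space is the solution space of the same problem on $\mathbf g^\perp$. The projections of the $\mathbf g_t$ onto $\mathbf g^\perp$ are independent standard Gaussians in dimension $j-1$, so its expected dimension is $c_{j-1}(p)$. Consequently,
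$$c_j'\le-\sigma(c_j-c_{j-1}),\qquad\text{that is,}\qquad(e^{\sigma p}c_j)'\le\sigma e^{\sigma p}c_{j-1}.$$
With $Z_p$ Poisson of mean $\sigma p$, the functions $n\mathbb E[j-Z_p]_+$ satisfy these relations with equality and have the same initial values. Induction on $j$ and evaluation at $p=1$ finish the proof. ∎

#### 2) Dual certificates

Let $\sigma>r$. Apply Lemma 3 with $\mathcal V=\mathbb R^F/\mathcal U$, $\mathcal N_t=(\mathcal U+\mathcal K_t)/\mathcal U$ and $j=r+1$. By Markov's inequality and the Poisson lower-tail bound, the solution space is nonzero with probability at most
$$(F-r)(r+1)\Pr[Z\le r]\le F^2e^{-(\sigma-r)^2/(2\sigma)}.\tag{3}$$

For fixed $\{\mathcal K_t\}$, its dimension is the same for a.e. $\{\mathbf g_t\}$. Suppose this dimension is zero, and write $\mathbf g_t=(\mathbf q_t,\gamma_t)$. By duality, the map
$$(\boldsymbol\omega_t)_t\mapsto\Big(\sum_t\boldsymbol\omega_t\mathbf q_t^\top,\ \sum_t\gamma_t\boldsymbol\omega_t\Big),\qquad\boldsymbol\omega_t\in(\mathcal U+\mathcal K_t)^\perp,$$
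is onto $(\mathcal U^\perp)^{r+1}$. Call $(\boldsymbol\omega_t)_t$ a *stress* if $\sum_t\boldsymbol\omega_t\mathbf q_t^\top=\mathbf 0$. Two properties follow for a.e. $\mathbf Q$.

**C1)** If $\dot{\mathbf U}\mathbf q_t\in\mathcal U+\mathcal K_t$ for all $t$, then the columns of $\dot{\mathbf U}$ lie in $\mathcal U$.

**C2)** The components $\boldsymbol\omega_t$ of the stresses span $\mathcal U^\perp$.

Property C1 is the dual of surjectivity onto the first $r$ factors. Property C2 follows by taking a preimage of $(\mathbf 0,\mathbf v)$ for each $\mathbf v\in\mathcal U^\perp$. It remains to show that (c1), C1 and C2 imply identifiability outside a null set.

#### 3) Recovery of the subspace

Replace each $S_t$ by a subset indexing a basis of $\mathbf M_t\mathcal E_{S_t}$, and re-express $\mathbf M_t\mathbf a_t$ in that basis. This preserves the data, the subspace $\mathcal K_t$ and the existence of a density. It also gives $|S_t|=k_t$.

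For any supports $\hat S=(\hat S_t)_t$, let $\Psi_{\hat S}$ be the polynomial map from factors and amplitudes to data. Let $\mathcal W_{\hat S}$ be the complex Zariski closure of its image. This variety is irreducible, and
$$\dim\mathcal W_{\hat S}\le r(F+T-r)+\sum_t|\hat S_t|.$$

Let $\theta$ be the true parameter. A vector in the kernel of $d\Psi_S(\theta)$ satisfies
$$\dot{\mathbf U}\mathbf q_t+\mathbf U\dot{\mathbf q}_t+\dot{\mathbf a}_t\in\ker\mathbf M_t\qquad\forall t.$$
By C1, $\dot{\mathbf U}=\mathbf U\mathbf G$ for some $r\times r$ matrix $\mathbf G$. Since $\mathcal U\cap\mathcal K_t=\{\mathbf 0\}$ by (c1), it follows that $\dot{\mathbf q}_t=-\mathbf G\mathbf q_t$, and then that $\dot{\mathbf a}_t=\mathbf 0$. The kernel thus has dimension $r^2$. Hence
$$\operatorname{rank}d\Psi_S(\theta)=\dim\mathcal W_S=r(F+T-r)+\sum_tk_t.$$

The preimage of a proper subvariety of $\mathcal W_S$ is a null set. For a.e. $\theta$, the data are therefore a smooth point of $\mathcal W_S$, and they lie in $\mathcal W_{\hat S}$ only if $\mathcal W_S\subseteq\mathcal W_{\hat S}$.

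Consider a minimizer of (P1), with supports $\hat S$, factorization $\hat{\mathbf X}=\hat{\mathbf U}\hat{\mathbf Q}$ and parameter $\hat\theta$. It has $\sum_t|\hat S_t|\le\sum_tk_t$, so the inclusion and the dimension bound force $\mathcal W_{\hat S}=\mathcal W_S$. The range of $d\Psi_{\hat S}(\hat\theta)$ lies in the tangent space of this variety at the data. By smoothness, that tangent space is the complexified range of $d\Psi_S(\theta)$.

Take any stress, and write $\boldsymbol\omega_t=\mathbf M_t^\top\boldsymbol\zeta_t$. The vector $(\boldsymbol\zeta_t)_t$ annihilates the range of $d\Psi_S(\theta)$, and hence that of $d\Psi_{\hat S}(\hat\theta)$. Varying $\hat{\mathbf q}_t$ alone gives $\boldsymbol\omega_t^\top\hat{\mathbf U}=\mathbf 0$. By C2, every $\hat{\mathbf x}_t$ lies in $\mathcal U$.

#### 4) Recovery of each slot

Put $\hat{\mathcal K}_t:=\ker\mathbf M_t+\mathcal E_{\hat S_t}$. The data constraint now gives $\mathbf a_t\in\mathcal U+\hat{\mathcal K}_t$. Given $\mathbf U$, there are finitely many such subspaces and $\mathbf a_t$ has a density on $\mathcal E_{S_t}$. Almost surely, then,
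$$\mathcal U+\mathcal K_t\subseteq\mathcal U+\hat{\mathcal K}_t.$$
Comparing dimensions gives $|\hat S_t|\ge k_t$ for all $t$. The bound on $\sum_t|\hat S_t|$ forces equality, so the two subspaces coincide.

If $k_t=0$, then $\hat{\mathbf a}_t=\mathbf 0$. If $k_t\ge1$, then $\mathcal K_t+\operatorname{span}\{\mathbf e_f\}$ has codimension at least $r$ for every $f$, and it meets $\mathcal U$ trivially. Thus $\mathbf e_f\in\mathcal U+\mathcal K_t$ implies $\mathbf e_f\in\mathcal K_t$. In both cases $\hat{\mathbf a}_t\in\mathcal K_t$, whence
$$\hat{\mathbf x}_t-\mathbf x_t\in\mathcal U\cap\mathcal K_t=\{\mathbf 0\}.$$
Together with (3), this proves the lower bound on $P$.

#### 5) Upper bounds

Lemma 1 gives $P\le\Pr[\text{(c1)}]$. Let $\sigma<r$, and let $\mathcal H$ attain the minimum defining $\sigma$; the ratio takes finitely many values. The variables $\delta(\mathcal H;\mathcal K_t)/\dim(\mathcal H/\mathcal U)$ are independent, lie in $[0,1]$, and have total mean $\sigma$. By (c2), identifiability requires their sum to reach $r$. The Chernoff bound limits the probability of this event to $e^{-(r-\sigma)^2/(r+\sigma)}\le e^{-(r-\sigma)^2/(2r)}$. ∎

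### B. Proof of the Main Result

Two elementary facts are used. First, codimension within $\mathcal H$ is subadditive, so
$$\bigcap_i(\mathcal U+\mathcal K_i)=\mathcal U+\mathcal K\quad\Longrightarrow\quad\sum_i\delta(\mathcal H;\mathcal K_i)\ge\delta(\mathcal H;\mathcal K).\tag{4}$$
Second, for any finite sequence of subspaces and a.e. $\mathbf U$,
$$\operatorname{codim}(\mathcal K_i+\mathcal K_{i+1})\ge r\ \ \forall i\quad\Longrightarrow\quad\bigcap_i(\mathcal U+\mathcal K_i)=\mathcal U+\bigcap_i\mathcal K_i.\tag{5}$$
Indeed, if $\mathbf h-\mathbf u_i\in\mathcal K_i$ with $\mathbf u_i\in\mathcal U$, then $\mathbf u_i-\mathbf u_{i+1}\in\mathcal U\cap(\mathcal K_i+\mathcal K_{i+1})=\{\mathbf 0\}$.

#### 1) Parts (i) and (iv)

If $u$ separates $v$ from $d$, then $\mathbf h=\mathbf e_{(v,d)}-\mathbf e_{(v,u)}-\mathbf e_{(u,d)}$ lies in the kernel of every shortest-path routing. Condition (c2) fails for $\mathcal U+\operatorname{span}\{\mathbf h\}$.

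Next, $\delta(\mathbb R^F;\mathcal K_t)\le[L-r]_+$. By (c2), this proves (iv), and also (i) when $k=0$ and $r\ge L$.

Finally, let $k\ge1$ and $r+k\ge L$. With probability at least $F^{-k}$, the draws in slot $t$ give $k_t=\min\{k,\operatorname{rank}\mathbf R_t\}\ge1$. Then $\operatorname{codim}\mathcal K_t\le r$, which violates (c1). The probability of identifiability is at most $(1-F^{-k})^T$.

#### 2) Part (iii)

**Lemma 4.** *For 2-connected $G$ and $r\le L-1$, there are direct routings $\mathbf R_1,\dots,\mathbf R_J$, with $J$ bounded as in Theorem 2(iii), such that $\bigcap_j(\mathcal U+\ker\mathbf R_j)=\mathcal U$ for a.e. $\mathbf U$.*

*Proof.* Put $g=L-r$. For each $d$, retain $\mathbf R_{d,i}$ when $i$ is a multiple of $g$ or equals $n_d$. This gives $J=\sum_d(1+\lceil n_d/g\rceil)$ routings. The first bound on $J$ follows from $\sum_dn_d=F-L$. If $r\le L/2$, then $g\ge L/2\ge N>n_d$, so $J\le2N$.

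By (p1), the difference $\boldsymbol\Delta$ of two consecutive retained routings for the same $d$ has at most $g$ nonzero columns, and they are independent. Every flow that is not one-hop indexes a nonzero column of some $\boldsymbol\Delta$.

Identify the one-hop coordinates with $\mathbb R^L$. Choose in them an $r$-dimensional subspace $\mathcal U_*$ that meets the range of every $\boldsymbol\Delta$ trivially. Directness gives $\mathbf R_j\mathcal U_*=\mathcal U_*$. Suppose $\mathbf R_j\mathbf h\in\mathcal U_*$ for all $j$. Then each $\boldsymbol\Delta\mathbf h$ lies in $\mathcal U_*$ and must vanish. Hence $\mathbf h$ is supported on one-hop flows, and $\mathbf h=\mathbf R_j\mathbf h\in\mathcal U_*$.

Now consider the linear system $\mathbf R_j\mathbf h=\mathbf R_j\mathbf U\mathbf p_j$, $j=1,\dots,J$, in the unknowns $(\mathbf h,\mathbf p_1,\dots,\mathbf p_J)$. For every $\mathbf U$, it has the $r$-dimensional space of solutions $\mathbf h=\mathbf U\mathbf p$, $\mathbf p_j=\mathbf p$. When $\mathbf U$ is a basis of $\mathcal U_*$, it has no others. A minor certifying this is a nonzero polynomial in $\mathbf U$, so the same holds for a.e. $\mathbf U$. ∎

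If $k=0$, then $r$ slots give $\operatorname{range}\mathbf Y_j=\mathbf R_j\mathcal U$, of dimension $r$. Lemma 4 yields (2). The column space of any matrix of rank at most $r$ with the same link counts is mapped by $\mathbf R_j$ onto $\operatorname{range}\mathbf Y_j$, so it lies in $\mathcal U$. Each $\mathbf R_j$ is injective on $\mathcal U$, which proves identifiability.

For $k\ge1$, let $S$ and $\tilde S$ be independent $k$-tuples drawn as in (a2). View their $2k$ flows as the edges of an undirected multigraph on the nodes. When $k\le(N-1)/8$, its expected number of cycles, including those of length two, is at most
$$\sum_{j\ge2}\frac{N^j}{2j}\Big(\frac{4k}{F}\Big)^j\le\frac14\sum_{j\ge2}2^{-j}=\frac18.$$
If there is no cycle, the corresponding columns of $\mathbf D$ are independent. So are those of any routing $\mathbf R$, since $\mathbf D$ factors through $\mathbf R$. The subspaces $\mathcal K=\ker\mathbf R+\mathcal E_S$ and $\tilde{\mathcal K}=\ker\mathbf R+\mathcal E_{\tilde S}$ then intersect in $\ker\mathbf R$. For direct $\mathbf R$, their sum has codimension $L-2k\ge r$. By (5) and (4),
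$$\delta(\mathcal H;\mathcal K)+\delta(\mathcal H;\tilde{\mathcal K})\ge\delta(\mathcal H;\ker\mathbf R).$$
Taking expectations gives $\mathbb E\,\delta(\mathcal H;\mathcal K)\ge\frac7{16}\delta(\mathcal H;\ker\mathbf R)$.

Lemma 4 and (4) give $\sum_j\delta(\mathcal H;\ker\mathbf R_j)\ge\dim(\mathcal H/\mathcal U)$. Using each routing $m$ times therefore yields $\sigma\ge7m/16$, and $m=\lceil5(r+\lambda)\rceil$ satisfies (1). Condition (c1) holds because $\operatorname{codim}\mathcal K_t\ge L-k>r$. Theorem 1 completes this part.

#### 3) Part (ii)

At $r+k=L-1$, a slot may have only one spare equation. The routings must then be linked by steps of rank one.

**Lemma 5.** *Any two routings from Lemma 2 are joined by a sequence of $O(LF\log N)$ direct shortest-path routings whose consecutive differences have rank at most one.*

*Proof.* First consider moving the weight of one link $\ell$ monotonically, with the weights linearly independent over $\mathbb Q$ at the start and at the end. Each flow switches at most once, between its best path through $\ell$ and its best path avoiding $\ell$. The routing thus changes at most $F$ times.

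Suppose two flows switch at the same moment. Their route differences are both orthogonal to the current weight vector, and they have the same entry at $\ell$. Subtracting them gives an integer relation among the other weights, which must be trivial. All flows that switch together therefore change by the same vector, and the change of routing has rank one.

It now suffices to reach a common reference weight vector in $O(L\log N)$ single-link moves that preserve directness. By (p3), after a small perturbation the weights are at most $3N^2$, and each link beats all competing paths by a margin of at least $\eta_0=1/(9N)$.

In round $j=0,1,\dots$, raise each link once, by an amount in $[3\eta_j/5,4\eta_j/5]$. The margins stay positive during the round. Competing paths have at least two links, so afterwards the margins are at least $\eta_{j+1}:=7\eta_j/5$. With $\eta$ the sum of the $\eta_j$ used so far, all weights lie in $[3\eta/5,\ 4\eta/5+3N^2]$. After $O(\log N)$ rounds, they can be rescaled into $(1,2)^L$.

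Every routing with weights in this box is direct, and $L$ further moves reach the reference vector. Generic choices of the perturbation, increments and reference vector give rational independence at every stage. ∎

For each node $d$, draw a $k$-tuple $S^{(d)}$ of i.i.d. flows, uniform among those not destined to $d$, independently for different $d$. Build a list of pairs (routing, tuple) by treating the nodes in turn:

- List $(\mathbf R_{d,0},S^{(d)}),\dots,(\mathbf R_{d,n_d},S^{(d)})$.
- Keeping the tuple, pass to the first routing of the next node by Lemma 5.
- Keeping that routing, pass to the tuple of the next node one entry at a time.

The list has $O(N^3L\log N)$ pairs, and its routings are deterministic. They form one period of the schedule. The tuples are only a device for the analysis.

Let $\mathcal K_i$ be the blind subspace of the $i$-th pair. Consecutive pairs differ by a rank-one change of routing or by one flow. Hence
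$$\operatorname{codim}(\mathcal K_i+\mathcal K_{i+1})\ge L-k-1\ge r.$$
Suppose $\mathbf z$ lies in every $\mathcal K_i$. For all $d$ and $j$, the vector $\mathbf R_{d,j}\mathbf z$ lies in $\mathbf R_{d,j}\mathcal E_{S^{(d)}}$, so it vanishes on the links entering $d$. By (p2), $\mathbf z=\mathbf 0$. Facts (5) and (4) now show that every realization of the list satisfies
$$\sum_i\delta(\mathcal H;\mathcal K_i)\ge\dim(\mathcal H/\mathcal U)\qquad\forall\,\mathcal H\supseteq\mathcal U.$$

Each tuple in the list has a probability mass function at most $(N/(N-1))^k\le e^{2k/N}$ times the uniform one of (a2). Taking expectations, one period of the schedule has strength at least $e^{-2k/N}$ under (a2). Repeating it $\lceil2e^{2k/N}(r+\lambda)\rceil$ times gives (1). All routings are direct, so (c1) holds and Theorem 1 applies. ∎

### C. Proof of Theorem 3

Two results of [17] are used. Let $T\ge N$, and let $\rho_r,\rho_s\in(0,1)$ be the absolute constants there.

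- *Theorem 1.1.* Suppose the low-rank matrix is $\mu$-incoherent with $\mu r\le\rho_rN/\log^2T$. Suppose the error is an arbitrary fixed matrix restricted to a uniformly random support of a given size at most $\rho_sNT$. Then the program in [S1] recovers both exactly with probability $1-O(T^{-10})$.
- *Theorem 2.2.* Exact recovery persists when entries of the error are set to zero.

Moreover, exactness depends on the error only through its sign pattern. This is because a convex function has a unique minimizer at a point exactly when that point is a strict local minimizer, and local increments of the $\ell_1$-norm depend only on signs. In Algorithm 1, $T\ge N$ and $\log T=O(\log N)$.

Fix the factors and amplitudes. The columns of $\mathbf D\mathbf A_0$ are independent, and each has a law invariant under permutations of the nodes. Each has at most $k$ positive and at most $k$ negative entries. Given these two numbers, its sign pattern is uniform.

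Let $\mathbf E$ have i.i.d. entries equal to $+1$ or $-1$ with probability $\rho_s/4$ each, and zero otherwise. Take $c_0\le\rho_s/8$. By Chernoff bounds, with probability $1-Te^{-\Omega(N)}$, the matrix $\mathbf E$ has at most $\rho_sNT$ nonzeros, and each column has at least $k$ entries of each sign. Selecting the required numbers of positive and negative entries uniformly in each column couples the two matrices. On the stated event, the sign pattern of $\mathbf D\mathbf A_0$ is then obtained from $\mathbf E$ by zeroing entries.

Given its size, the support of $\mathbf E$ is uniform and independent of the signs. For small $c_0$, the cited results therefore show that [S1] returns $(\mathbf D\mathbf X_0,\mathbf D\mathbf A_0)$ with probability $1-O(N^{-10})$. Since $\mathbf D\mathbf X_0$ has rank $r$, it follows that $\mathbf X_0=\bar{\mathbf U}\hat{\mathbf Q}$ for a unique $\bar{\mathbf U}$.

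For a.e. amplitudes, $c_{d,t}=0$ exactly when no anomaly of slot $t$ has an endpoint at $d$. This has probability $(1-2/N)^k\ge3/4$. By Hoeffding's inequality, each pair $(d,i)$ retains at least $m/2\ge r$ slots, except with probability $e^{-m/8}\le N^{-12}$. There are fewer than $N^2$ such pairs.

On the retained slots, the links entering $d$ carry no anomalies, by (p2). Any $r$ columns of $\hat{\mathbf Q}$ are independent for a.e. factors. Step [S2] thus finds the rows of $\mathbf R_{d,i}\bar{\mathbf U}$ indexed by those links. By (p2), step [S3] returns $\hat{\mathbf U}=\bar{\mathbf U}$. ∎
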